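# How Many Blocks Does the Gradient-free Riemannian Langevin Sampler Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the block-ensemble Gradient-free Riemannian Langevin Sampler (BE-GRiLS) of Baptista and Zahm. It splits $N$ particles in $\mathbb R^d$ into $P$ blocks and moves each block using the mean and covariance of the others. The number of blocks is usually treated as a matter of parallel implementation. We show that it determines the rate of convergence, with a sharp transition at $P=d+2$. For $P\le d+1$, the blocks can freeze one another. The autocovariance at lag $K$ and the mean squared error after $K$ iterations then decay exactly like $(\ln K)^{-\kappa/2}$, where $\kappa=(P-1)N-Pd$, and almost surely ergodic averages converge at no polynomial rate. For $P\ge d+2$, correlations decay faster than every power of $K$ and the central limit theorem holds. The same is true with two blocks if the partition is redrawn at every iteration. The results hold for every step size and for a class of targets that contains all Gaussians and finite Gaussian mixtures.

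## 1 Introduction

Ensemble Markov chain Monte Carlo methods sample a density $\mu$ on $\mathbb R^d$ by evolving $N$ particles $X=(x^1,\dots,x^N)$ whose joint invariant law is $\pi=\mu^{\otimes N}$ [10]. To run them in parallel, one divides the particles into blocks $\mathcal B^1,\dots,\mathcal B^P$ and updates each block with a proposal fitted to the remaining ones. The choice $P=2$ gives the most parallelism and is the customary one [3, 7, 14].

Baptista and Zahm [2] recently applied this construction to a gradient-free discretization of a Riemannian Langevin dynamic. Let $m_\ell$ and $\Sigma_\ell$ be the empirical mean and covariance of the particles outside $\mathcal B^\ell$, and let $\nu_\ell$ be the corresponding Gaussian density. Their sampler, BE-GRiLS, proposes to move a particle $i\in\mathcal B^\ell$ to

$$
x^\dagger=m_\ell+\theta\,(x^i-m_\ell)+\sqrt{1-\theta^2}\,\xi,
\qquad \xi\sim\mathcal N(0,\Sigma_\ell),\qquad
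\theta=\exp\Big(-\Delta t\,\frac{\nu_\ell(x^i)}{\mu(x^i)}\Big),
\tag{1}
$$

and then applies a Metropolis correction. The convergence analysis in [2] assumes that the mean and covariance of $\mu$ are known. For the ensemble sampler, it is shown there that $\pi$ is invariant whatever the partition.

In this work, we ask whether the partition affects the rate of convergence. We find that **BE-GRiLS needs $d+2$ blocks**. For the usual observables $f$, the stationary chain satisfies

$$
\begin{cases}
\operatorname{Cov}\big(f(X_0),f(X_K)\big)\sim c_f\,(\ln K)^{-((P-1)N-Pd)/2},\quad c_f>0, & \text{if } P\le d+1,\\[3pt]
\big|\operatorname{Cov}\big(f(X_0),f(X_K)\big)\big|\le C_f\exp\big(-c(\ln K)^{3/2}\big), & \text{if } P\ge d+2.
\end{cases}
$$

The two-dimensional Gaussian mixture experiment of [2] uses $N=10$ and $P=2$, so its rate is $(\ln K)^{-3}$. With five blocks of two particles, the decay would be faster than any power of $K$.

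The slow regime comes from a deadlock. A particle at a large Mahalanobis distance $R$ from the other blocks takes steps of size about $e^{-R^2/4}$. If the blocks cluster near the vertices of a simplex, this happens to every particle at once, and no block can move to release the others. Such ensembles have a probability that is polynomially small in $R$, but they persist for about $e^{R^2/2}$ iterations. They cannot exist with $d+2$ blocks, because $d+2$ points of $\mathbb R^d$ are affinely dependent.

The closest earlier results are the following. Sprungk, Weissmann and Zech [17] prove convergence of Metropolis-adjusted block ensembles, without a rate, and compare block sizes numerically. For the affine invariant ensemble Langevin dynamic, $d+2$ *particles* suffice for ergodicity [9] and, for potentials with Lipschitz gradient that are strongly convex outside a ball, for geometric ergodicity [18]. It is also classical that a fixed proposal with light tails can destroy geometric ergodicity [13] or the central limit theorem [15]. The obstruction found here occurs in every region of space, even for a Gaussian target, and adding particles only changes the power of the logarithm. To our knowledge, neither the threshold in $P$ nor any convergence rate for BE-GRiLS was known. Our proofs use weak Poincaré inequalities [1, 16] and the method of canonical paths [4]. Redrawing the partition is already done in the software emcee [8], and we prove that it removes the obstruction.

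Section 2 states the results. Section 3 computes the probability of frozen ensembles, and Section 4 provides Dirichlet form estimates. Sections 5 and 6 treat the slow and the fast regime.

## 2 Block Ensembles and Main Results

### 2.1 Setting

We assume that $\mu=e^{-V}$, where $V\in C^1(\mathbb R^d)$ satisfies, for some $a,b>0$,

$$
|\nabla V(x)|\le b(1+|x|),\qquad x\cdot\nabla V(x)\ge a|x|^2-b .
\tag{2}
$$

Every finite mixture of nondegenerate Gaussians satisfies (2). Integrating along rays gives

$$
c|x|^2-C\le V(x)\le C(1+|x|^2),\qquad V(tx)\le V(x)+C\quad(0\le t\le1).
\tag{3}
$$

Throughout, $c$ and $C$ denote positive constants that may change from line to line and may depend on $\mu,d,N,\Delta t$ and the partition.

There are $P\ge2$ nonempty blocks, and we assume that

$$
M_\ell:=N-\#\mathcal B^\ell\ge d+2\qquad\text{for all }\ell .
\tag{4}
$$

The covariance $\Sigma_\ell$ is normalized by $1/M_\ell$, and $\|x\|_A^2=x^\top Ax$. In (1) we take $\nu_\ell(x)=\exp(-\frac12\|x-m_\ell\|^2_{\Sigma_\ell^{-1}})$, with or without the factor $\det(2\pi\Sigma_\ell)^{-1/2}$. The proofs cover both conventions. If $q$ is the proposal density, the candidate is accepted with probability

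$$
\min\Big\{1,\ \frac{\mu(x^\dagger)\,q(x^i|x^\dagger)}{\mu(x^i)\,q(x^\dagger|x^i)}\Big\}.
$$

The chain lives on ensembles in general position, which form a set of full measure.

Let $T_i$ be the operator that updates particle $i$. It is self-adjoint on $L^2(\pi)$, whose norm and scalar product we write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We number the particles block by block. Updates within a block do not interact, so one iteration, or *sweep*, has transition operator $T=T_1\cdots T_N$. In the *reshuffled* sampler, the particles are reassigned to the blocks by an independent uniform permutation before each sweep, and $T$ is the average of the resulting $N!$ operators.

We write $\bar f_K=\frac1K\sum_{k=1}^Kf(X_k)$. The Monte Carlo error for $\mu(\phi)=\int\phi\,\mathrm d\mu$ is $\bar f_K$ with

$$
f(X)=\frac1N\sum_{i=1}^N\phi(x^i)-\mu(\phi).
\tag{5}
$$

### 2.2 Main Results

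**Theorem 1 (Few blocks).** *Let the partition be fixed with $P\le d+1$, and let*

$$
\kappa=\sum_{\ell=1}^P(M_\ell-d)=(P-1)N-Pd .
$$

*There is a finite measure $\Lambda$ on $\mathbb R^{d\times N}$, independent of $\Delta t$, such that the following holds for every bounded Lipschitz $f$ with $\pi(f)=0$.*

1. *If $X_0\sim\pi$, then*
$$
\lim_{K\to\infty}(2\ln K)^{\kappa/2}\,\mathbb E[f(X_0)f(X_K)]
=\lim_{K\to\infty}(2\ln K)^{\kappa/2}\,\mathbb E[\bar f_K^{\,2}]=\Lambda(f^2).
$$
2. *If $X_0$ has a density, then $(2\ln K)^{\kappa/2}\bar f_K\to-\Lambda(f)$ in probability.*
3. *If $X_0$ has a density and $\Lambda(f^2)>0$, then almost surely $\limsup_K K^\beta|\bar f_K|=\infty$ for every $\beta>0$.*

*Moreover, $\Lambda(f^2)>0$ whenever $f$ has the form (5) with $\phi$ bounded, Lipschitz and nonconstant.*

The last two items show that the slow rate is a property of typical runs, and is not only due to rare initializations.

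**Theorem 2 (Many blocks, or reshuffled blocks).** *Assume that $P\ge d+2$, or that the sampler is reshuffled. Then, for every bounded measurable $f$ with $\pi(f)=0$ and every $k\ge1$,*

$$
\|T^kf\|\le C\exp\big(-c(\ln k)^{3/2}\big)\,\|f\|_\infty .
$$

*If $X_0$ has a density, then $\sqrt K\,\bar f_K$ converges in law to a centered Gaussian.*

## 3 Geometry of Frozen Ensembles

For $i\in\mathcal B^\ell$, define

$$
D_i(X)=\|x^i-m_\ell\|_{\Sigma_\ell^{-1}},\qquad F_R=\{X:\ D_i(X)>R\text{ for all }i\}.
$$

We call the ensembles in $F_R$ *frozen*. Writing $\hat x=(1,x)\in\mathbb R^{d+1}$, we have the leverage identity

$$
\frac{1+D_i^2}{M_\ell}
=(\hat x^i)^\top\Big(\sum_{j\notin\mathcal B^\ell}\hat x^j(\hat x^j)^\top\Big)^{-1}\hat x^i
=\sup_{\psi\ \mathrm{affine}}\frac{\psi(x^i)^2}{\sum_{j\notin\mathcal B^\ell}\psi(x^j)^2}.
\tag{6}
$$

In particular, $D_i$ is invariant under invertible affine maps.

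**Proposition 1.** *If $P\ge d+2$, then $F_R$ is empty for large $R$. If $P\le d+1$, there is a finite measure $\Lambda$ such that*

$$
\lim_{R\to\infty}R^\kappa\int_{F_R}h\,\mathrm d\pi=\Lambda(h)
\tag{7}
$$

*for every bounded continuous $h$. If in addition $h\ge0$ and $h(x,\dots,x)>0$ for some $x$, then $\Lambda(h)>0$.*

*Proof.* **Barycentric coordinates.** For a set $S$ of $d+1$ indices, let $J_S=|\det(\hat x^b)_{b\in S}|$. Consider the partition of unity $w_S\propto(2J_S-\max_{S'}J_{S'})_+$, which is continuous wherever some $J_{S'}$ is positive. Fix $S$, and let $\lambda^j=(\lambda^j_b)_{b\in S}$ be the barycentric coordinates of $x^j$ in the simplex $(x^b)_{b\in S}$. By Cramer's rule, $|\lambda_b^j|\le2$ on $\{w_S>0\}$.

In (6) we may replace each $\hat x^j$ by $\lambda^j$. Let $n_\ell=\#(S\cap\mathcal B^\ell)$. The matrix with rows $\lambda^j$, $j\notin\mathcal B^\ell$, has the form

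$$
\begin{pmatrix}0&I\\ A_\ell&A_\ell'\end{pmatrix},
$$

where the first $n_\ell$ columns correspond to $S\cap\mathcal B^\ell$ and the first rows to $S\setminus\mathcal B^\ell$. The number $p_\ell$ of rows of $A_\ell$ satisfies

$$
p_\ell-n_\ell+1=M_\ell-d .
\tag{8}
$$

Let $H_\ell=\sum_{j\notin\mathcal B^\ell}\lambda^j(\lambda^j)^\top$. On $\{w_S>0\}$, its quadratic form satisfies

$$
|u'|^2+|A_\ell u+A_\ell'u'|^2\ge c\,(|u'|^2+|A_\ell u|^2).
$$

If $n_\ell=0$, this gives $D_i\le C$ on $\mathcal B^\ell$. Some $n_\ell$ vanishes when $P\ge d+2$, which proves the first claim. If $n_\ell\ge1$, it gives $D_i\le C/\min(1,s_\ell)$, where $s_\ell$ is the smallest singular value of $A_\ell$. Thus, for large $R$, on $F_R\cap\{w_S>0\}$ the set $S$ meets every block and $s_\ell\le C/R$ for all $\ell$.

**Existence of the limit.** Let $S$ meet every block. For each $j\notin S$, drop one coordinate $\lambda^j_b$ with $b$ in the block of $j$, and call the other $d$ coordinates *free*. Then

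$$
\mathrm dX=J_S^{N-d-1}\,\mathrm d(x^b)_{b\in S}\,\mathrm d\lambda_{\mathrm{free}},
$$

and the entries of $A_1,\dots,A_P$ are distinct free coordinates.

We parametrize each $A_\ell$ by its singular value decomposition. For $p\times n$ matrices with $p\ge n$, Lebesgue measure is proportional to

$$
\prod_a\sigma_a^{p-n}\prod_{a<a'}(\sigma_a^2-\sigma_{a'}^2)\,\mathrm d\sigma,\qquad \sigma_1>\dots>\sigma_n>0,
$$

times the uniform measures on the singular vectors [6]. Substitute $s_\ell=t_\ell/R$. By (8), this produces exactly the factor $R^{-\kappa}$.

After this substitution, the integrand of $R^\kappa\int_{F_R}hw_S\,\mathrm d\pi$ is bounded by the integrable function $CJ_S^{N-d-1}\prod_{b\in S}\mu(x^b)$ of the vertices. All other variables, including the $t_\ell$, range over a fixed bounded set. Every factor except the indicator of $F_R$ converges by continuity.

For the indicator, let $\Pi_\ell$ be the projection onto the left singular vectors of $A_\ell$. The Schur complement formula gives

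$$
\det H_\ell=\det(A_\ell^\top A_\ell)\,\det\big(I+A_\ell'^\top(I-\Pi_\ell)A_\ell'\big).
$$

Writing $H_\ell^{-1}$ in (6) as its adjugate divided by its determinant, we see that $s_\ell D_i$ converges almost everywhere to a limit $\beta_i$ that does not depend on $t_1,\dots,t_P$. Hence $D_i/R\to\beta_i/t_\ell$, and the indicator converges outside the null set where $t_\ell=\beta_i$ for some $\ell$ and $i\in\mathcal B^\ell$. Dominated convergence and summation over $S$ yield (7).

**Positivity.** It suffices to show that $\pi(F_R\cap O^N)\ge c_OR^{-\kappa}$ for every ball $O$ and large $R$. Choose $S$ meeting every block. Let $(x^b)_{b\in S}$ range over a compact set, of positive measure, of small nondegenerate simplices near the center of $O$. Restrict all free coordinates to $[-\frac1{8d},\frac1{8d}]$. Then $X\in O^N$, and the density of $\pi$ in these coordinates is bounded below.

For each $\ell$, we require in addition that $|A_\ell u|\le1/(2R)$ for some $u\in\{1\}\times[1,2]^{n_\ell-1}$. Let the last $n_\ell-1$ columns of $A_\ell$ vary near a fixed linearly independent family of small vectors. The requirement then places the first column within $1/(2R)$ of a parallelepiped of dimension $n_\ell-1$. By (8), the admissible matrices have volume at least $cR^{-(M_\ell-d)}$.

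The affine function $\psi=\sum_{b\in S\cap\mathcal B^\ell}u_b\lambda_b$ is at least $\frac78-\frac14>\frac12$ on every particle of $\mathcal B^\ell$, while $\sum_{j\notin\mathcal B^\ell}\psi(x^j)^2=|A_\ell u|^2$. By (6), $1+D_i^2\ge M_\ell R^2$, so $X\in F_R$. $\square$

**Remark 3.1 (The case $P=d+1$).** Here every $A_\ell$ is a single column, and all free coordinates tend to zero. Thus $\Lambda$ is carried by the ensembles in which each block $\mathcal B^\ell$ has collapsed to a point $y_\ell$, with density proportional to

$$
|\det(\hat y_1,\dots,\hat y_P)|^{N-d-1}\prod_{\ell}\mu(y_\ell)^{\#\mathcal B^\ell}.
$$

If every block has at least two particles, the one-particle marginals of $\Lambda$ have lighter tails than $\mu$. The deterministic bias $-\Lambda(f)$ in Theorem 1 is then nonzero for some observables of the form (5).

**Remark 3.2 (Constant $\theta$).** The deadlock also affects the block versions of the preconditioned Crank–Nicolson and independence samplers, for which $\theta\in[0,1)$ is constant. Their acceptance ratio is $\mu(x^\dagger)\nu_\ell(x^i)/(\mu(x^i)\nu_\ell(x^\dagger))$. Start in $F_R$, within a fixed bounded set. Except with probability $Ce^{-cR^2}$, the candidate has Mahalanobis distance at most $\frac{1+\theta}2D_i$, and it is then accepted with probability at most $Ce^{-cR^2}$. For $R=C\sqrt{\ln K}$, nothing moves during $K$ sweeps with high probability. By Proposition 1, the stationary mean squared error of (5) is at least of order $(\ln K)^{-\kappa/2}$ for every bounded continuous nonconstant $\phi$.

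## 4 Spectral Analysis of One Sweep

### 4.1 Dirichlet Form

Define

$$
\mathcal E_i(f)=\langle f,(I-T_i)f\rangle,\qquad \mathcal E(f)=\sum_{i=1}^N\mathcal E_i(f).
$$

The sweep is not reversible, so we need to relate it to $\mathcal E$; see [12] for related comparisons between scans. We show in Appendix A that a single update is uniformly aperiodic:

$$
\langle f,(I+T_i)f\rangle\ge c\,\|f\|^2 .
\tag{9}
$$

**Proposition 2.** *For a fixed partition, every $f\in L^2(\pi)$ and every $k\ge1$,*

$$
\mathcal E(f)\le C\big(\|f\|^2-\|Tf\|^2\big),
\qquad
\|f-T^kf\|^2\le Ck\,\mathcal E(f).
\tag{10}
$$

*The same inequalities hold for the adjoint $T^*$.*

*Proof.* Let $f_N=f$ and $f_{i-1}=T_if_i$, so that $f_0=Tf$. By (9), $c\,\mathcal E_i(f_i)\le\|f_i\|^2-\|f_{i-1}\|^2$, whence

$$
\sum_i\mathcal E_i(f_i)\le C\big(\|f\|^2-\|Tf\|^2\big).
$$

We also have $\mathcal E_i(f)^{1/2}\le\mathcal E_i(f_i)^{1/2}+\sqrt2\|f-f_i\|$ and $\|f_j-f_{j-1}\|^2\le2\mathcal E_j(f_j)$. The first inequality follows.

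Next, for any $h$, the Cauchy–Schwarz inequality gives

$$
|\langle h,f-Tf\rangle|=\Big|\sum_i\langle h,(I-T_i)f_i\rangle\Big|
\le C\,\mathcal E(h)^{1/2}\big(\|f\|^2-\|Tf\|^2\big)^{1/2}.
$$

Applying this to $f,Tf,\dots,T^{k-1}f$ and summing, we get $|\langle h,f-T^kf\rangle|\le C(k\mathcal E(h))^{1/2}\|f\|$. This is the second inequality for $T^*$. Since $T^*=T_N\cdots T_1$ is the sweep in reverse order, the roles of $T$ and $T^*$ can be exchanged. $\square$

### 4.2 Paths of Ensembles

Let $r,R\ge2$, and let $\Omega_r$ be the set of ensembles whose particles have norm at most $r$. A pair $X,X'\in\Omega_r$ is a *step* if the two ensembles differ only in one particle $i\in\mathcal B^\ell$ and

$$
D_i(X)\le R,\qquad \|x'^i-x^i\|_{\Sigma_\ell^{-1}}\le\varepsilon:=(rR)^{-C_0}e^{-R^2/4},
$$

where $C_0$ is a sufficiently large constant. A segment along which $D_i\le R$ can be cut into $\lceil2R/\varepsilon\rceil$ equal steps.

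**Proposition 3.** *Let $W_0,\dots,W_n$ be random ensembles. Let $E$ be an event on which each $(W_j,W_{j+1})$ is a step whose moving particle satisfies $(1-\theta^2)D_i^2\le\omega$ at $W_j$. If $\mathbb P(W_j\in\cdot\,,E)\le\Gamma\pi$ for all $j$, then for every bounded measurable $f$,*

$$
\mathbb E\big[(f(W_0)-f(W_n))^2\mathbf 1_E\big]\le n^2\,\Gamma\,(rR)^Ce^{C\omega}\,\mathcal E(f).
$$

*Proof.* Consider one step $(X,X')$. We describe the moving particle by $z=\Sigma_\ell^{-1/2}(x-m_\ell)$, so that the proposal is $\mathcal N(\theta z,vI_d)$ with $v=1-\theta^2$. Let $z_0,v_0$ be the values at $X$.

Since $\Sigma_\ell\preceq r^2I_d$, the functions $V$ and $\ln(\nu_\ell/\mu)$ are $L$-Lipschitz on $\{|z-z_0|\le1\}$, with $L=C(r^2+R)\ge1$. So is $\ln v$, because $s\mapsto\ln(1-\exp(-e^s))$ is 1-Lipschitz. Let $O$ be the ball with center $z_0$ and radius $\sqrt{v_0}/L$. As $\mu$ is bounded, $v_0\ge cr^{-d}e^{-R^2/2}$. Hence $O$ contains both ends of the step if $C_0$ is large.

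On $O$, both $\mu$ and $v$ stay within a factor $e$ of their values at $z_0$. Since $1-\theta\le v$, all $z,z'\in O$ satisfy

$$
|z'-\theta(z)z|\le|z'-z|+v(z)|z|\le C\sqrt{v_0}\,(1+\sqrt\omega).
$$

The Metropolis transition density $\min\{q(z'|z),\,q(z|z')\mu(z')/\mu(z)\}$ is therefore at least $cv_0^{-d/2}e^{-C\omega}$ on $O\times O$. Thus $T_i(X,\cdot)$ and $T_i(X',\cdot)$ both dominate $cL^{-d}e^{-C\omega}$ times the uniform law on $O$.

Let $g(X)^2=\sum_i\int(f(X)-f(Y))^2\,T_i(X,\mathrm dY)$, so that $\pi(g^2)=2\mathcal E(f)$. Comparing $f(X)$ and $f(X')$ with the average of $f$ over $O$ gives

$$
|f(X)-f(X')|\le CL^{d/2}e^{C\omega}\big(g(X)+g(X')\big).
$$

We conclude by summing along the path and applying the Cauchy–Schwarz inequality. $\square$

To build paths, we call a family of points *$\delta$-generic* if each point is at distance at least $\delta$ from the affine hull of any $d$ others. We will use three elementary facts.

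- **(G1)** If the particles outside $\mathcal B^\ell$ include $d+1$ points of a $\delta$-generic family, then $\Sigma_\ell\succeq c\delta^2I_d$. Indeed, the barycentric coordinates of their simplex are $\delta^{-1}$-Lipschitz, so the simplex contains a ball of radius $\delta/(d+1)$.
- **(G2)** A family of at most $2N$ independent points, whose projections on all lines have densities bounded by $B$, is $\delta$-generic with probability at least $1-CB\delta$. By (3), this applies to samples from $\mu$.
- **(G3)** Every $j\notin\mathcal B^\ell$ satisfies $\|x^j-m_\ell\|_{\Sigma_\ell^{-1}}\le\sqrt N$.

## 5 Logarithmic Convergence with Few Blocks

In this section $P\le d+1$ and $R$ is large. We set $\delta=R^{-5\kappa}$ and $r=C\sqrt{\ln R}$, with $C$ chosen so that $\pi(\Omega_r^c)\le\delta$. By (3), $\mu\ge R^{-C}$ on the ball of radius $r+1$.

### 5.1 Mixing Outside the Frozen Set

We first show that a single mobile particle is enough to release the whole ensemble.

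**Proposition 4.** *For every bounded measurable $f$,*

$$
\min_{\alpha\in\mathbb R}\int_{F_R^c}(f-\alpha)^2\,\mathrm d\pi
\le R^Ce^{R^2/2}\,\mathcal E(f)+CR^{-5\kappa}\|f\|_\infty^2 .
$$

*Proof.* Let $X\sim\pi$. Let $Y$ have independent particles, uniform on small fixed balls chosen so that $Y$ is always $c$-generic. Let $u$ be uniform in the unit ball of $\mathbb R^d$, with $X,Y,u$ independent. Let $E$ be the event that $X\in\Omega_r$ and the $2N$ points of $X$ and $Y$ are $\delta$-generic. By (G2), $\mathbb P(E^c)\le C\delta$.

Fix $i\in\mathcal B^\ell$. On $E\cap\{D_i(X)\le R\}$, we join $X$ to $Y$ by letting particle $i$ tow the particles of the other blocks. For each $j\notin\mathcal B^\ell$ in turn, we perform two operations.

1. Particle $i$ travels along a segment to $x^j+\delta u$. By (G1) and (G3), $D_i\le C$ at the end of the segment. At its start, $D_i\le R$: this is the assumption for the first $j$, and afterwards $i$ starts within $\delta$ of a particle outside $\mathcal B^\ell$. By convexity, $D_i\le R$ throughout.
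2. Particles $i$ and $j$ are both translated by $y^j-x^j$. They move alternately, in $\lceil R^C/\varepsilon\rceil$ equal increments each, and so stay within $2\delta$ of one another. By (4), the particles outside the block of the moving one include its partner and at least $d+1$ others, which sit at points of $X$ or $Y$. Hence the relevant covariance is at least $c\delta^2I_d$, the moving particle has Mahalanobis distance at most $C$, and every increment is a step.

All particles outside $\mathcal B^\ell$ are now at their positions in $Y$, so $\Sigma_\ell\succeq cI_d$. We move the particles of $\mathcal B^\ell$ to their positions in $Y$ one at a time, along segments. Their Mahalanobis distances stay below $Cr\le R$.

The path stays in $\Omega_{r+1}$ and has $n\le R^Ce^{R^2/4}$ steps. At each step the moving particle, at Mahalanobis distance $D$, satisfies $1-\theta^2\le\min\{1,R^Ce^{-D^2/2}\}$. We may therefore take $\omega=C\ln R$.

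It remains to bound $\Gamma$. At a given stage, each particle $j\ne i$ is a deterministic convex combination of $x^j$ and $y^j$. These particles are independent and have bounded densities. Conditionally on $(x^j,y^j)_{j\ne i}$, particle $i$ is a translate of a deterministic convex combination of $x^i$, $y^i$ and $\delta u$, so its density is at most $C\delta^{-d}$. Since $\pi\ge R^{-C}$ on $\Omega_{r+1}$, we may take $\Gamma=R^C$.

Applying Proposition 3 and summing over $i$, we obtain

$$
\mathbb E\big[(f(X)-f(Y))^2\mathbf 1_{X\notin F_R}\big]\le R^Ce^{R^2/2}\mathcal E(f)+C\delta\|f\|_\infty^2 .
$$

Jensen's inequality gives the result with $\alpha=\mathbb Ef(Y)$. $\square$

### 5.2 Persistence of the Frozen Set

Write $R_K=\sqrt{2\ln K}$. By (7),

$$
\pi(F_{R-1}\setminus F_{R+2})=o(R^{-\kappa}).
\tag{11}
$$

**Proposition 5.** *Let $f$ be bounded and Lipschitz, and let $u=f\mathbf 1_{F_{R_K}}$. As $K\to\infty$,*

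$$
\max_{t\le K}\|T^tu-u\|^2=o(R_K^{-\kappa}),
$$

*and the same holds for $T^*$. Consequently, if $X_0\sim\pi$,*

$$
\max_{t\le K}\mathbb E\big[(u(X_t)-u(X_0))^2\big]=o(R_K^{-\kappa}).
\tag{12}
$$

*Proof.* Let $R=R_K$, and let $G$ be the set of $\delta$-generic ensembles in $\Omega_r\cap F_{R+2}$. Let $\rho$ be a sufficiently negative power of $R$. Within distance $\rho$ of $G$ we have $\Sigma_\ell\succeq c\delta^2I_d$, so the gradients of the $D_i^2$ are bounded there by a fixed power of $R$. After decreasing $\rho$ to another power of $R$, we have $D_i>R+1$ on this neighborhood for all $i$.

The function $h=f\cdot(1-\operatorname{dist}(\cdot,G)/\rho)_+$ is $R^C$-Lipschitz. By (11) and (G2), $\|h-u\|^2=o(R^{-\kappa})$. Where $h\ne0$, every proposal satisfies

$$
\mathbb E|x^\dagger-x^i|^2\le Cr^2(1-\theta^2)\le R^Ce^{-(R+1)^2/2}.
$$

By reversibility,

$$
\mathcal E_i(h)\le\int_{\{h\neq0\}}\int(h(X)-h(X'))^2\,T_i(X,\mathrm dX')\,\pi(\mathrm dX)\le \frac{R^Ce^{-R}}K .
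$$

Proposition 2 gives $\|T^th-h\|^2\le R^Ce^{-R}$ for $t\le K$, and likewise for $T^*$. The first claim follows because $T$ and $T^*$ are contractions. Finally, the expectation in (12) equals $2\langle u,u-T^tu\rangle$, and $\|u\|^2=O(R^{-\kappa})$. $\square$

### 5.3 Proof of Theorem 1

The positivity of $\Lambda(f^2)$ for (5) follows from Proposition 1, since $f(x,\dots,x)=\phi(x)-\mu(\phi)$. Null events and convergence in probability are preserved under an absolutely continuous change of the initial law. We may thus assume $X_0\sim\pi$, and also $\|f\|_\infty\le1$.

Write $R=R_K$, $F=F_R$ and $G=F_{R-1}^c$. By (11), the sets $G$ and $F^c$ differ by a set of measure $o(R^{-\kappa})$. If $|w|\le2$, then (10) gives $\sum_{t\ge0}\mathcal E(T^tw)\le C$. Since $e^{(R-1)^2/2}\le CKe^{-R}$, Proposition 4 yields

$$
\frac1K\sum_{t=0}^{K-1}\min_\alpha\int_G(T^tw-\alpha)^2\,\mathrm d\pi\le CR^{-5\kappa}.
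\tag{13}
$$

Moreover, (12) applied to $u=\mathbf 1_F$ shows that

$$
\max_{t\le K}\mathbb P\big(\mathbf 1_F(X_t)\ne\mathbf 1_F(X_0)\big)=o(R^{-\kappa}).
\tag{14}
$$

**Item 1.** Let $w=f\mathbf 1_{F^c}$. By (13), there are $t<K$ and $\alpha\in[-1,1]$ with $\int_{F^c}(T^tw-\alpha)^2\mathrm d\pi=o(R^{-\kappa})$. By (14),

$$
\int_F(T^tw)^2\,\mathrm d\pi\le\mathbb P(X_0\in F,\ X_t\notin F)=o(R^{-\kappa}).
$$

The mean of $T^tw$ is $\pi(w)=O(R^{-\kappa})$, which forces $\alpha=o(R^{-\kappa/2})$. Hence $\|T^Kw\|\le\|T^tw\|=o(R^{-\kappa/2})$. Together with Proposition 5, this gives

$$
\|T^Kf-f\mathbf 1_F\|=o(R^{-\kappa/2}).
$$

The same holds for $T^*$. By (11), it also holds with the exponent $K$ replaced by $\lfloor K/2\rfloor$ or $\lceil K/2\rceil$ and the same set $F$. Therefore

$$
\langle f,T^Kf\rangle=\big\langle (T^*)^{\lfloor K/2\rfloor}f,\,T^{\lceil K/2\rceil}f\big\rangle
=\int_Ff^2\,\mathrm d\pi+o(R^{-\kappa})=R^{-\kappa}\big(\Lambda(f^2)+o(1)\big).
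$$

The limit for $\mathbb E[\bar f_K^2]$ follows by averaging over the lags. Lags below $K/R^{2\kappa}$ contribute $O(R^{-2\kappa})$, and $\ln t\sim\ln K$ uniformly over the remaining lags $t$.

**Item 2.** Let $|w|\le1$ be measurable, possibly depending on $K$, and put $h=(w-\pi(w|G))\mathbf 1_G$. This function is centered and vanishes outside $G$, so $\langle h,T^th\rangle=\int_Gh\,(T^th-\alpha)\,\mathrm d\pi$ for every $\alpha$. By (13) and the Cauchy–Schwarz inequality,

$$
\mathbb E[\bar h_K^2]\le\frac2K\sum_{t=0}^{K-1}|\langle h,T^th\rangle|\le CR^{-5\kappa/2}=o(R^{-2\kappa}).
$$

The event $\{X_0\notin F\}$ has probability tending to one. On this event, (11) and (14) show that the expected fraction of time spent outside $G$ is $o(R^{-\kappa})$. It follows that

$$
\bar w_K=\pi(w\,|\,F^c)+o_{\mathbb P}(R^{-\kappa}).
\tag{15}
$$

In other words, the chain samples $\pi$ conditioned on not being frozen. For $w=f$ we have $\pi(f|F^c)=-\pi(f\mathbf 1_F)/\pi(F^c)$, and (7) concludes.

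**Item 3.** Fix $\beta\in(0,\frac12)$. Let $L=\lfloor K^{1-\beta}\rfloor$ and $H=F_{R_L}\setminus F$. By (7),

$$
R^\kappa\pi(f^2\mathbf 1_H)\to\gamma:=\big((1-\beta)^{-\kappa/2}-1\big)\Lambda(f^2)>0 .
$$

Consider

$$
Q_K=\frac1K\sum_{k=1}^K(f\mathbf 1_H)(X_k)\cdot\frac1L\sum_{t=1}^Lf(X_{k+t}).
$$

With $\chi=\mathbf 1_{F_{R_L}}$, we have

$$
\chi(X_0)\,|f(X_t)-f(X_0)|\le\chi(X_0)\Big(|(f\chi)(X_t)-(f\chi)(X_0)|+|\chi(X_t)-\chi(X_0)|\Big).
$$

By (12) and the Cauchy–Schwarz inequality, the expectation is $o(R^{-\kappa})$, uniformly in $t\le L$. Replacing $f(X_{k+t})$ by $f(X_k)$ in $Q_K$ thus costs $o(R^{-\kappa})$ in $L^1$. Applying (15) to $w=f^2\mathbf 1_H$, we get $R^\kappa Q_K\to\gamma$ in probability.

On the event $\{\sup_kk^{2\beta}|\bar f_k|<\infty\}$, all the inner averages in $Q_K$ are $O(K^{-\beta})$, so $R^\kappa Q_K\to0$. This event therefore has probability zero. Letting $\beta\to0$ along a sequence completes the proof. $\square$

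## 6 Fast Convergence with Many or Reshuffled Blocks

We now work under the assumptions of Theorem 2. In the reshuffled case, $\mathcal E$ denotes the average of the Dirichlet forms over the $N!$ assignments of particles to blocks. The first inequality of (10) remains true by Jensen's inequality. Proposition 3 remains true with a different assignment allowed at each step, as one sees by summing $g^2$ over all assignments.

The absence of frozen ensembles is not enough for fast convergence, since the whole ensemble may still be nearly flat. We handle such ensembles by inflating them one dyadic scale at a time.

**Proposition 6.** *For all large $r$ and every bounded measurable $f$,*

$$
\operatorname{Var}_\pi(f)\le e^{Cr^{4/3}}\mathcal E(f)+Ce^{-cr^2}\|f\|_\infty^2 .
$$

*Proof.* Let $\eta=r^{-2/3}$, $\sigma=\eta r$ and $J=\lceil2r^2\rceil$. Let $G$ be the set of $e^{-r^2}$-generic ensembles in $\Omega_r$, so that $\pi(G^c)\le Ce^{-cr^2}$. Let $X\sim\pi$, let $\bar x$ be the mean of its particles, and let $\tilde X=X-\bar x\mathbf 1^\top$. For $0\le j\le J$, define

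$$
Y_j=X+A_j\zeta_j,\qquad A_j=\big(\eta\tilde X,\ 2^{-j}\sigma I_d\big)\in\mathbb R^{d\times(N+d)},
$$

where the $N$ columns of $\zeta_j$ are uniform in the unit ball of $\mathbb R^{N+d}$. Set $Y_{J+1}=X$, and let $Y_{-1}$ have particles uniform in the ball of radius $\sigma$. All these uniform variables are independent of one another and of $X$.

We claim that, given $X\in G$ and $0\le j\le J+1$, there is an event $E_j$ of conditional probability at least $7/8$ with the following property. On $E_j$, one can pass from $Y_j$ to $Y_{j-1}$ by moving the particles one at a time along segments, in some order, with $D_i\le C/\eta$ for the moving particle.

**The case $j\le J$.** We use the affine coordinates

$$
x\mapsto\eta\,(A_jA_j^\top)^{-1/2}(x-\bar x).
\tag{16}
$$

In these coordinates the $2N$ points of $Y_j$ and $Y_{j-1}$ are bounded by $C$. They are conditionally independent, and their projections on lines have densities at most $C/\eta$. For $j\ge1$ this follows from $\eta^2\tilde X\tilde X^\top\preceq A_jA_j^\top\preceq A_{j-1}A_{j-1}^\top\preceq4A_jA_j^\top$. For $j=0$ it follows from $\sigma^2I_d\preceq A_0A_0^\top\preceq C\sigma^2I_d$.

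By (G2), these points are $c\eta$-generic with probability at least $7/8$. By (G1), any order of the moves then works.

**The case $j=J+1$.** This is where the number of blocks matters. We use the coordinates (16) with index $J$. Since $X\in G$, our choice of $J$ gives $A_JA_J^\top\preceq2\eta^2\tilde X\tilde X^\top$. In these coordinates, $X$ is therefore bounded and its covariance is at least $cI_d$. As before, $Y_J$ is bounded, and it is $c\eta$-generic on an event $E_{J+1}$ of probability at least $7/8$.

Suppose first that $P\ge d+2$. We order the blocks by a quantitative version of the Steinitz exchange lemma. At stage $k$, we have moved $k$ blocks and selected one particle from each, now located at $y_1,\dots,y_k$. Let $e_1,\dots,e_k$ be the Gram–Schmidt orthonormalization of $\hat y_1,\dots,\hat y_k$. We maintain a set $S_k$ of $d+1-k$ unmoved particles such that

$$
\big|\det\big(e_1,\dots,e_k,(\hat x^b)_{b\in S_k}\big)\big|\ge c .
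\tag{17}
$$

For $k=0$, such a set exists by the Cauchy–Binet formula.

Let $k\le d$. There are $P-k>\#S_k$ unmoved blocks, so one of them, $\mathcal B^\ell$, misses $S_k$. By (17), every unit vector of $\mathbb R^{d+1}$ is a combination of the $e_a$ and the $\hat x^b$ with bounded coefficients. Each $e_a$ is in turn a combination of $\hat y_1,\dots,\hat y_k$ with coefficients at most $C/\eta$, because the barycentric coordinates of a bounded $c\eta$-generic simplex have coefficients at most $C/\eta$. Consequently, an affine function with unit gradient has modulus at least $c\eta$ at one of the $d+1$ points

$$
y_1,\dots,y_k,\ (x^b)_{b\in S_k}.
\tag{18}
$$

These points are particles outside $\mathcal B^\ell$. Thus $\Sigma_\ell\succeq c\eta^2I_d$, and we can move the block $\mathcal B^\ell$ with $D_i\le C/\eta$.

Select one of its new positions $y_{k+1}$, and expand $e_{k+1}$ in the basis appearing in (17). Taking the scalar product with $e_{k+1}$ shows that the coefficient of some $\hat x^b$ has modulus at least $c$. Removing this $b$ from $S_k$ gives (17) at stage $k+1$. Once $d+1$ blocks have moved, (G1) allows the remaining blocks to move in any order.

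In the reshuffled case, we run the same argument with the $N\ge d+2$ individual particles in place of the blocks. For each move we use an assignment in which the block of the moving particle avoids the $d+1$ particles (18), which is possible by (4). This proves the claim.

**Congestion.** Fix $j$ and one of the at most $N!$ orders, and cut each segment into equal steps, with $R=C/\eta$. Let $W$ be an intermediate ensemble. If $X\in G$, each particle $w^i$ is within $C\sigma$ of $t_ix^i$ for some $t_i\in[0,1]$. Thus $W\in\Omega_{2r}$, and (2) and (3) give

$$
\pi(X)\le e^{C\sigma r}\pi(W).
$$

For $j\ge1$, we have $W=X(I_N+\eta\Theta)+Z$, where $(\Theta,Z)$ is independent of $X$ and $\Theta$ is bounded. This is an affine function of $X$ with Jacobian at least $1/2$. For $j=0$, the conditional density of $W$ given $X$ is bounded by $C$. In both cases, every measurable $\varphi\ge0$ satisfies

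$$
\mathbb E[\varphi(W)\mathbf 1_{X\in G}]
\le e^{C\sigma r}\int_{G}\mathbb E[\varphi(W)\pi(W)\,|\,X]\,\mathrm dX
\le Cr^{dN}e^{C\sigma r}\,\pi(\varphi).
$$

We apply Proposition 3 with $\omega=R^2$ and sum over the orders. Since $\eta^{-2}=\sigma r=r^{4/3}$, we obtain

$$
\mathbb E\big[(f(Y_j)-f(Y_{j-1}))^2\,\mathbf 1_{E_j}\mathbf 1_{X\in G}\big]\le e^{Cr^{4/3}}\mathcal E(f).
\tag{19}
$$

**Summing over the scales.** Let $h_j(X)$ be the smallest conditional median of $f(Y_j)$ given $X$. Then $h_{J+1}=f$, and $h_{-1}$ is a constant. Given $X$, the ensembles $Y_j$ and $Y_{j-1}$ are independent, so $|f(Y_j)-f(Y_{j-1})|\ge|h_j-h_{j-1}|$ with probability at least $1/4$. Hence, on $G$,

$$
(h_j-h_{j-1})^2\le8\,\mathbb E\big[(f(Y_j)-f(Y_{j-1}))^2\mathbf 1_{E_j}\,\big|\,X\big].
$$

There are $O(r^2)$ values of $j$, so (19) gives $\int_G(f-h_{-1})^2\mathrm d\pi\le e^{Cr^{4/3}}\mathcal E(f)$. The complement of $G$ contributes at most $Ce^{-cr^2}\|f\|_\infty^2$. $\square$

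*Proof of Theorem 2.* Let $\pi(f)=0$. Propositions 2 and 6 give, with $M=e^{Cr^{4/3}}$,

$$
\|Tf\|^2\le\Big(1-\frac1M\Big)\|f\|^2+\frac{Ce^{-cr^2}}M\|f\|_\infty^2 .
$$

Since $T$ preserves the mean and does not increase $\|\cdot\|_\infty$, iteration yields

$$
\|T^kf\|^2\le\big(e^{-k/M}+Ce^{-cr^2}\big)\|f\|_\infty^2 .
$$

For large $k$ we choose $r$ so that $M=\sqrt k$. Then $r^2=c(\ln k)^{3/2}$, which proves the stated bound.

The chain is therefore ergodic, and $g=\sum_{k\ge0}T^kf$ converges in $L^2(\pi)$ and satisfies $f=g-Tg$. For a stationary ergodic chain, the central limit theorem holds for every function of this form [11]. If $X_0$ has a density, approximate its density relative to $\pi$ by bounded ones. Our bound then shows that the law of $X_k$ converges to $\pi$ in total variation. Coupling with the stationary chain at a large fixed time transfers the central limit theorem. $\square$

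## 7 Discussions and Conclusions

We have shown that the convergence of BE-GRiLS is slower than every power of the number of iterations with at most $d+1$ fixed blocks, and faster than every power with $d+2$ or more. Redrawing the partition before each sweep gives the fast regime with only two blocks. It requires no additional evaluation of the target and keeps the parallel structure, so we recommend it as the default.

These results are asymptotic, for a fixed target and ensemble size. The frozen set can have small probability, so Theorem 1 does not contradict the good performance observed over the runs of [2]. We do not know whether the exponent $3/2$ in Theorem 2 is optimal. We have also not tracked how the constants depend on $N$, on $d$, or on the separation between modes. In particular, it remains open how much of the polynomial bound of [2] for an exact mean and covariance survives in a finite ensemble.

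## Appendix A. Proof for inequality (9)

The argument excludes an almost bipartite structure, in the spirit of [5, 19]. Condition on all particles other than $i$, and use the coordinate $\Sigma_\ell^{-1/2}(x-m_\ell)$. It suffices to consider a Metropolis kernel $Q$ for an arbitrary positive density $\mu$, with proposal

$$
q(\cdot|x)=\mathcal N(\theta_xx,\,v_xI_d),\qquad v_x=1-\theta_x^2,\qquad\theta_x\in[0,1).
$$

Let $\int f^2\mathrm d\mu=1$, and set

$$
\epsilon=2\Big(\iint(f(x)+f(y))^2\,\mu(\mathrm dx)\,Q(x,\mathrm dy)\Big)^{1/2}=\big(8\langle f,(I+Q)f\rangle_\mu\big)^{1/2}.
$$

We show that $\epsilon$ is bounded below by a positive constant depending only on $d$. Assume $\epsilon<2/5$, and define

$$
\mathsf P=f(x)^2\,\mu(\mathrm dx)\,q(y|x)\,\mathrm dy,\qquad
\mathsf S=\min\{f(x)^2,f(y)^2\}\,\mathbf 1_{f(x)f(y)<0}\,\mu(\mathrm dx)\,Q(x,\mathrm dy).
$$

Then $\mathsf P$ is a probability measure, $\mathsf S$ is symmetric, and $\mathsf S\le\mathsf P$. The pointwise inequality

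$$
f(x)^2-\min\{f(x)^2,f(y)^2\}\mathbf 1_{f(x)f(y)<0}\le2|f(x)|\,|f(x)+f(y)|
$$

shows that $\mathsf S$ has mass at least $1-\epsilon$. In particular, $\mathsf P(f(x)f(y)\ge0)\le\epsilon$.

For $L=L(d)$ large enough, each of the following conditions fails with $\mathsf P$-probability at most $1/10$:

$$
|y-\theta_xx|\le L\sqrt{v_x},\qquad
|y-x|\ge\sqrt{v_x}/L,\qquad
\int_{\{w:\,f(x)f(w)\ge0\}}q(w|x)\,\mathrm dw\le10\epsilon .
$$

For the first two this is a Gaussian estimate, and for the third it is Markov's inequality. Since $\mathsf S$ is symmetric and has mass greater than $6/10$, there is a pair with $f(x)f(y)<0$ such that both $(x,y)$ and $(y,x)$ satisfy all three conditions. We may assume $v_y\le v_x$.

The first condition gives $(1-\theta_x\theta_y)|y|\le2L\sqrt{v_x}$. As $1-\theta_x\theta_y\ge v_x/2$, we get $|y|\le4L/\sqrt{v_x}$, and hence $|y-\theta_yy|\le v_y|y|\le4L\sqrt{v_y}$. It follows that

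$$
\sqrt{v_x}/L\le|x-y|\le5L\sqrt{v_y},\qquad|\theta_xx-\theta_yy|\le5L\sqrt{v_x}.
$$

The Gaussians $q(\cdot|x)$ and $q(\cdot|y)$ thus have comparable variances, and their means are a bounded number of standard deviations apart. Therefore

$$
\int\min\{q(w|x),q(w|y)\}\,\mathrm dw\ge c_d>0 .
$$

On the other hand, every $w$ satisfies $f(x)f(w)\ge0$ or $f(y)f(w)\ge0$, so the third condition bounds this integral by $20\epsilon$. We conclude that $\epsilon\ge\min\{2/5,\,c_d/20\}$, which proves (9). $\square$
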